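# A short proof of the facet theorem for tree inequalities of the maximum edge subgraph polytope

Claude

*Autonomous unpublished manuscript*

## Abstract

The maximum edge subgraph problem asks for $k$ vertices of an $n$-vertex graph that span as many edges as possible. Bonomo, Marenco, Saban and Stier-Moses proved that the tree inequalities are valid for the associated polytope, and that they induce facets when the tree is not a star and several size conditions hold. We give a short proof of this theorem, in which the size conditions reduce to $k\le n-2$. Validity follows by counting the components of a forest, and the facet property from a triangular list of tight solutions. The same method proves the facet theorems for their other four families, except in two boundary cases where we show that the original statements fail.

*Keywords:* Polyhedral combinatorics, tree inequalities, maximum edge subgraph problem

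## 1. Introduction

A cohesive group in a network need not be a clique, and one way to find such groups is to fix their size and maximize their density. Given a graph $G=(V,E)$ and an integer $k$, the *maximum edge subgraph problem* asks for a set of $k$ vertices spanning the largest number of edges. It is NP-hard, since it contains the clique problem. Billionnet [1] compared several integer programming formulations, and Bonomo, Marenco, Saban and Stier-Moses [2] described five families of facets for the polytope $P(G,k)$ of one of them.

The most elaborate of these facet results, which we take as the main theorem of [2], concerns the *tree inequalities* [2, Theorem 8]. They extend inequalities of Johnson, Mehrotra and Nemhauser [5] and Mehrotra [8]. Those inequalities, and the special role of stars, have also been studied for the closely related edge-weighted clique polytope [4, 6]. The proof in [2] establishes validity by traversing rooted subtrees. It then determines the coefficients of an arbitrary equation of the face through a series of exchange arguments. Some of these replace an entire branch of the tree, or all its interior vertices, by other vertices, so the graph has to be large enough to supply them.

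In this work we describe a solution by the vertices that it *omits* from the support of the inequality. When the omitted vertices form a connected set, they yield a tight solution. Connected sets of at most three vertices already yield enough tight solutions, and these can be listed in triangular order. No coefficients have to be solved for, and no branches have to be moved. We obtain the theorem of [2] under weaker hypotheses: the tree is not a star and $k\le |V|-2$.

The tools are classical. Counting vertices minus edges in a subforest is the idea behind Hunter's bound for the probability of a union [3]. Complementing variables is a standard symmetry of the Boolean quadric polytope [10], and triangular lists of points are a textbook way to exhibit facets [9]. Our contribution is the choice of points. We use no result of [2], and we do not revisit its results on separation.

Section 2 recalls the formulation. Section 3.1 contains the complete proof of the main theorem. Sections 3.2–3.5, which that proof does not need, apply the method to the other four families. Section 4 closes with some remarks.

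## 2. Integer Programming Formulation

Let $n=|V|$ and $m=|E|$. We regard edges as two-element sets, and write $N(i)$ for the neighborhood of $i$ and $E(A)$ for the edges with both ends in $A$. We assume $2\le k<n$. (For $k=1$ no edge can be chosen; the validity proofs below apply to that case too.) A *solution* is a vector $(x,z)\in\{0,1\}^V\times\{0,1\}^E$ such that

$$\sum_{i\in V}x_i=k,\qquad z_{ij}\le x_i,\quad z_{ij}\le x_j\quad (ij\in E). \tag{1}$$

The polytope $P(G,k)$ is the convex hull of the solutions. A solution *selects* the vertices and edges whose variables equal $1$. Note that it may select both ends of an edge without selecting the edge.

The *slack* of an inequality is its right-hand side minus its left-hand side, and a solution is *tight* if the slack is zero. A list of points is *triangular* if each point violates an affine equation that all earlier points satisfy.

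**Lemma 1.** *A valid inequality induces a facet of $P(G,k)$ if some solution is not tight and there is a triangular list of $n+m-1$ tight solutions.*

*Proof.* No point of the list lies in the affine hull of the earlier ones, so the face has dimension at least $n+m-2$. It is a proper face, and $\dim P(G,k)\le n+m-1$ by the equation in (1). $\square$

## 3. Valid Inequalities

All five families below were defined in [2]. For a forest $H=(V_H,E_H)$, we write $d_H(i)$ for the degree of $i$, $c(H)=|V_H|-|E_H|$ for the number of components, and $H[C]$ for the subforest induced by $C$. A *star* is a tree in which one vertex meets every edge.

### 3.1. Tree Inequalities

**Definition 1.** *Let $A\subset V$ with $|A|<k$, and let $T$ be a tree in $G\setminus A$ with $k-|A|+1$ vertices. The* tree inequality *of $A$ and $T$ is*

$$\sum_{i\in A}x_i+\sum_{ij\in E_T}z_{ij}\le |A|+\sum_{i\in V_T}(d_T(i)-1)x_i. \tag{2}$$

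Theorem 8 of [2] states that (2) is valid, and that it induces a facet if $T$ is not a star,

$$2k-n-\ell+2\le|A|\le k-2,\qquad\text{and}\qquad k+b(T)\le n-1 .$$

Here $\ell$ is the number of leaves of $T$, and $b(T)\ge1$ is the size of a certain branch of $T$. The last condition implies $k\le n-2$, so the following theorem contains that result.

**Theorem 1.** *The tree inequality (2) is valid for $P(G,k)$. If $T$ is not a star and $k\le n-2$, then it induces a facet.*

*Proof.* Let $H$ be the forest obtained by adding the vertices of $A$ to $T$ as isolated vertices, and let $W=V\setminus V_H$. Then $|V_H|=k+1$ and $|E_H|=k-|A|$, so the slack of (2) equals

$$\sigma_H(x,z)=\sum_{i\in V_H}(1-x_i)-\sum_{ij\in E_H}(1-x_i-x_j+z_{ij})-1. \tag{3}$$

**Validity.** Given a solution, let $C$ be the set of unselected vertices of $H$. It is nonempty because $|V_H|>k$. Since $z_{ij}\le x_ix_j$, the term of $ij$ in (3) is at most $(1-x_i)(1-x_j)$. Therefore

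$$\sigma_H(x,z)\ \ge\ |C|-|E_{H[C]}|-1\ =\ c(H[C])-1\ \ge\ 0. \tag{4}$$

The first inequality is an equality exactly when every edge of $H$ disjoint from $C$ is selected.

**Tight solutions.** For $C\subseteq V_H$ and $R\subseteq W$ with $|C|=|R|+1$, let $p(C,R)$ be the solution that selects the $k$ vertices of $(V_H\setminus C)\cup R$ and exactly the edges of $H$ disjoint from $C$. By (4), it is tight whenever $H[C]$ is connected.

For each $e\in E\setminus E_H$, choose a set $C_e\subseteq V_H\setminus e$ of $|e\cap W|+1$ vertices that is connected in $H$:

- If $e$ has no end in $W$, take any vertex of $H$ outside $e$.
- If $e$ has one end in $W$, take an edge of $T$ that avoids the other end.
- If $e$ has two ends in $W$, take a three-vertex path of $T$.

These sets exist because $T$ is not a star. The solution $p(C_e,e\cap W)$ selects both ends of $e$. Let $p_e$ be obtained from it by also selecting $e$. As $z_e$ does not occur in (3), $p_e$ is tight.

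**The list.** Fix $f\in E_H$ and $w\in W$; the latter exists because $k\le n-2$. List the following tight solutions row by row, in any order within each row.

| | Solution | For each | Equation it is the first to violate |
|---|---|---|---|
| (a) | $p(\{i\},\emptyset)$ | $i\in V_H$ | $x_i=1$ |
| (b) | $p(\{i,j\},\{w\})$ | $ij\in E_H$ | $z_{ij}=x_i+x_j-1$ |
| (c) | $p(f,\{v\})$ | $v\in W\setminus\{w\}$ | $x_v=0$ |
| (d) | $p_e$ | $e\in E\setminus E_H$ | $z_e=0$ |

A solution $p(C,R)$ violates the equation in (a), (b) or (c) exactly when $i\in C$, $\{i,j\}\subseteq C$ or $v\in R$, respectively. The only listed solution that selects an edge $e\notin E_H$ is $p_e$. Hence the list is triangular. It has one entry for each edge and each vertex other than $w$, which makes $n+m-1$ entries.

Finally, a solution with $z=0$ that selects both ends of $f$ makes the first inequality in (4) strict, so it is not tight. Lemma 1 applies. $\square$

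### 3.2. Disjoint Matching Inequalities

The proof above hardly uses the shape of $H$. Let $H$ now be any forest in $G$ with $k+1$ vertices, and keep the notation $W$, $\sigma_H$, $p(C,R)$ and $p_e$. The inequality $\sigma_H\ge0$ reads

$$\sum_{ij\in E_H}z_{ij}\le c(H)-1+\sum_{i\in V_H}(d_H(i)-1)x_i. \tag{5}$$

**Theorem 2.** *Inequality (5) is valid for $P(G,k)$. Suppose that $E_H\neq\emptyset$ and $k\le n-2$. Then (5) induces a facet if and only if, for every $e\in E\setminus E_H$, some set of $|e\cap W|+1$ vertices of $V_H\setminus e$ is connected in $H$.*

*Proof.* The condition says that the sets $C_e$ exist, so validity and sufficiency are proved exactly as in Theorem 1.

Suppose that the condition fails for $e$. If a tight solution selected $e$, its set $C$ would be disjoint from $e$ and, by (4), connected in $H$. It would also have $1+\sum_{v\in W}x_v\ge|e\cap W|+1$ vertices, and deleting leaves would produce a set $C_e$. Thus the face of (5) lies in the proper face $z_e=0$. The inclusion is strict because some solution with $z=0$ is not tight. $\square$

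**Definition 2.** *Let $M$ be a matching with $0<|M|<(k-1)/2$, and let $T$ be a tree with $k-2|M|+1$ vertices, none of them covered by $M$. The* disjoint matching inequality *of $M$ and $T$ is*

$$\sum_{ij\in M}z_{ij}+\sum_{ij\in E_T}z_{ij}\le|M|+\sum_{i\in V_T}(d_T(i)-1)x_i. \tag{6}$$

**Corollary 1.** *Inequality (6) is valid for $P(G,k)$, and it induces a facet if $k\le n-2$.*

*Proof.* This is (5) for $H=T\cup M$. This forest has two disjoint edges and a three-vertex path, so all the sets $C_e$ exist. $\square$

This contains [2, Theorem 10], whose hypotheses again include $k+b(T)\le n-1$. Inequality (5) is also a common generalization of (2) and (6), as conjectured at the end of [2]. Marenco and Saban [7] generalize several families of facets of $P(G,k)$. We have not been able to compare their families with (5), and we claim no priority for that inequality.

### 3.3. Neighborhood Inequalities

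The next two families are obtained by adding edge variables to the left-hand side of (5). These variables vanish in rows (a)–(c) and at solutions with $z=0$. Hence only validity and row (d) need attention.

**Definition 3.** *Let $i\in V$ and $A\subseteq V\setminus\{i\}$ with $|A|\le k-2$. The* generalized neighborhood inequality *of $i$ and $A$ is*

$$\sum_{j\in A}x_j+\sum_{j\in N(i)\setminus A}z_{ij}\le|A|+(k-|A|-1)x_i. \tag{7}$$

The following is [2, Theorem 2].

**Theorem 3.** *Inequality (7) is valid for $P(G,k)$. If $|N(i)\cup A|\ge k$ and $k\le n-2$, then it induces a facet.*

*Proof.* As in [2], the left-hand side is at most $|A|$ if $x_i=0$ and at most $k-1$ if $x_i=1$. This proves validity.

Let $H$ consist of the isolated vertices $A$ and a star with center $i$ and $k-|A|\ge2$ leaves in $N(i)\setminus A$. The slack of (7) is $\sigma_H-\sum_{j\in N(i)\cap W}z_{ij}$.

If $e=ij$ with $j\in W$, let $C_e$ consist of two leaves. Then $\sigma_H=1=z_e$ at $p_e$, so $p_e$ is tight for (7). Every other $e\in E\setminus E_H$ has a connected set $C_e$ as in Theorem 1, since each vertex other than $i$ is avoided by an edge of the star. This completes row (d). $\square$

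### 3.4. Matching Inequalities

**Definition 4.** *Let $A\subseteq V$ with $|A|+k$ odd, and let $B$ be a maximal matching of $G\setminus A$. The* matching inequality *of $A$ and $B$ is*

$$\sum_{i\in A}x_i+\sum_{ij\in B}z_{ij}\le\frac{|A|+k-1}{2}. \tag{8}$$

Theorem 4 of [2] asserts that (8) induces a facet when $k-2|B|+1\le|A|\le k-1$ and $k\le n-3$. The case $|A|=k-1$ needs a correction. For $G=K_5$ and $k=2$, the inequality $x_1+z_{23}+z_{45}\le1$ meets these hypotheses, yet it remains valid when $z_{24}$ is added to its left-hand side.

**Theorem 4.** *Inequality (8) is valid for $P(G,k)$. Suppose that $k-2|B|+1\le|A|\le k-1$ and $k\le n-2$. Then (8) induces a facet if and only if $|A|\le k-3$ or $B=E(V\setminus A)$.*

*Proof.* At a solution, twice the left-hand side is at most $\sum_{i\in A}x_i+k\le|A|+k$. Validity follows by parity, as in [2].

Put $r=(k+1-|A|)/2$, so that $1\le r\le|B|$. Let $H$ consist of the isolated vertices $A$ and $r$ edges of $B$. The slack of (8) is $\sigma_H-\sum_{g\in B\setminus E_H}z_g$. Assume that $r\ge2$ or $B=E(V\setminus A)$. We fill row (d) with the edges $e\in E\setminus E_H$ in the following order.

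1. *Edges not contained in $W$.* A connected set $C_e$ exists. This is clear if $e\subseteq V_H$ or $r\ge2$. Otherwise $e$ joins $W$ to $A$, and we take the edge of $H$.
2. *Edges of $B\setminus E_H$.* Let $C_e$ consist of an edge of $H$ and a third vertex of $H$. Then $\sigma_H=1=z_e$ at $p_e$.
3. *The other edges contained in $W$.* These occur only if $r\ge2$. By maximality, $e$ meets some $g\in B\setminus E_H$. Let $C$ be the union of two edges of $H$, take $p(C,e\cup g)$, and also select $e$ and $g$. Then $\sigma_H=1=z_g$.

Each of these solutions is tight and is the first to select its edge $e$, so (8) induces a facet.

Conversely, let $|A|=k-1$ and $e\in E(V\setminus A)\setminus B$. Every edge of $B$ has an end outside $e$. Thus, at a solution selecting $e$, the left-hand side of (8) is at most the number $k-2$ of selected vertices outside $e$. The face of (8) therefore lies in the face $z_e=0$, and the inclusion is strict as in Theorem 2. $\square$

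### 3.5. Forest Inequalities

**Definition 5.** *Let $A\subseteq V$ with $|A|=n-k+1$, and let $T\subseteq E(A)$ be acyclic. The* forest inequality *of $A$ and $T$ is*

$$1+\sum_{ij\in T}z_{ij}\le\sum_{i\in A}x_i. \tag{9}$$

Here selected and unselected vertices exchange roles. The next result is [2, Theorem 6], whose facet part is stated there without proof, apart from a degenerate exception that must be added.

**Theorem 5.** *Inequality (9) is valid for $P(G,k)$. Suppose that the ends of each edge of $E(A)\setminus T$ are joined in $T$ by a path with at most $k-1$ edges. Then (9) induces a facet, unless $T=\emptyset$ and $k\ge3$, in which case it does not.*

*Proof.* Let $W=V\setminus A$, so that $|W|=k-1$. The selected vertices of $A$ form a nonempty set $C$, which spans at most $|C|-1$ edges of $T$. This proves validity.

If $T=\emptyset$ and $k\ge3$, the face is the intersection of the $k-1\ge2$ distinct proper faces $x_v=1$ with $v\in W$, so it is not a facet. Assume that we are not in this case.

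For $C\subseteq A$ and $R\subseteq W$ with $|C|=|R|+1$, let $q(C,R)$ select the vertices of $C\cup(W\setminus R)$ and exactly the edges of $T$ inside $C$. It is tight if $C$ is connected in the forest $(A,T)$.

For $e\in E\setminus T$, some such tight solution selects both ends of $e$. If $e\subseteq A$, let $C$ be the vertex set of the path joining its ends, which has at most $k$ vertices. Otherwise, let $C$ be a singleton containing $e\cap A$. Let $q_e$ be this solution with $e$ also selected.

Fix $w\in W$ and, if $k\ge3$, an edge $f\in T$. Consider the following list.

| Solution | For each | Equation it is the first to violate |
|---|---|---|
| $q(\{i\},\emptyset)$ | $i\in A$ | $x_i=0$ |
| $q(e,\{w\})$ | $e\in T$ | $z_e=0$ |
| $q(f,\{v\})$ | $v\in W\setminus\{w\}$ | $x_v=1$ |
| $q_e$ | $e\in E\setminus T$ | $z_e=0$ |

It is triangular and has $n+m-1$ entries. A solution with $z=0$ that selects two vertices of $A$ is not tight, so Lemma 1 applies. $\square$

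## 4. Concluding Remarks

The main theorem of [2] follows from the identity (3) and one table, whose solutions omit at most three vertices of the forest. This is why the number of leaves and the sizes of the branches play no role. For example, when $A=\emptyset$ and $T$ is a path on $k+1\ge4$ vertices, the hypotheses of [2] require $n\ge2k$, whereas $n\ge k+2$ suffices.

Theorem 2 identifies the edges that prevent (5) from inducing a facet, and the inequalities of Sections 3.3 and 3.4 arise by adding the variables of such edges. It would be interesting to describe all facets obtained from (5) in this way.
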